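# Non-negative least squares is locally minimax for every design, up to a sharp factor $\sqrt{\log p}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-negative least squares (NNLS) in high dimensions usually rest on conditions on the design. We prove one that holds for every fixed $n\times p$ design under Gaussian noise. Let $m\ge1$ and $L=\log(e+p/m)$. Suppose that some estimator has prediction risk at most $m\sigma^2$ at all non-negative signals within squared prediction distance $Cm\sqrt L\,\sigma^2$ of the target. Then NNLS has risk $O(m\sqrt L\,\sigma^2)$ at the target, and a solution with $O(m\sqrt L)$ non-zero coefficients on average. Hence NNLS is locally minimax for prediction at every signal, up to a factor of order $\sqrt{\log p}$. The bound is sharp up to universal constants, and so is its extension to smaller neighbourhoods. With $q$ additional linear equations the factor is at most of order $\sqrt{(1+q/m)L}$, and for box constraints it can be of order $\sqrt p$.

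## 1 Introduction

We observe
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \beta^*\succeq0, \tag{1}$$
where $p$ may be much larger than $n$, and estimate $\beta^*$ by non-negative least squares,
$$\widehat\beta\in\operatorname*{argmin}_{\beta\succeq0}\|y-X\beta\|^2. \tag{2}$$
Slawski and Hein [1] showed that (2) resists overfitting when the design is *self-regularizing*, meaning $n^{-1}\|X\beta\|^2\ge\kappa\|\beta\|_1^2$ for all $\beta\succeq0$. They argued that NNLS, which has no tuning parameter, could replace regularized estimators, and they asked whether other simple constraints, such as boxes, behave in the same way. Later work obtained faster rates under restricted eigenvalue or null space conditions [2, 3, 4]. These results describe favourable designs. They do not say how much one loses, for the design and the signal at hand, by using NNLS in place of the best possible procedure.

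On a general convex set, least squares can miss the minimax risk by a power of the dimension [5, 6, 7]. The closest positive result is due to Kur, Putterman and Rakhlin [8, Theorem 2], who build on [6]: least squares is locally minimax at those signals where its squared bias is at most twice its variance. That assumption can fail for NNLS. For $\ell_1$-balls, Zhang [5] constructed a different estimator whose worst-case risk is nearly minimax for each design; see also [9]. Worst-case risk is uninformative for (1), because over the whole cone it equals $\sigma^2\operatorname{rank}(X)$.

We show that NNLS is nearly locally minimax at *every* signal and for *every* design, and we determine the order of the worst possible loss. The proof turns the mean $\mathbf E\widehat\beta$ of the NNLS solution into a least favourable family. If NNLS has large risk, then close to the target there is a parallelepiped of non-negative signals on which every estimator has large risk.

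**Outline.** Section 2 states the main theorem. Section 3 proves it and shows that it is sharp. Section 4 treats further linear constraints, including boxes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $B(x,\rho)$ is a closed ball. The symbol $\succeq$ is entry-wise for vectors and is the semidefinite order for symmetric matrices. We write $\Pi_{\mathcal D}$ for the projection onto a closed convex set $\mathcal D$, and $\Pi_V^\perp=I-\Pi_V$ for a subspace $V$. The columns of $X$ are $X_j$, and $\mathcal C=X\mathbb R^p_+$. The vector $g$ is standard Gaussian. The letters $c,C,C'$ denote positive universal constants that may change between occurrences. They are not optimized.

**Assumptions.** The matrix $X\neq0$ is fixed and otherwise arbitrary, and $\varepsilon\sim N(0,\sigma^2I)$. The *risk* of an estimator $T$ at $\nu\in\mathbb R^n$ is $\mathbf E\|T(\nu+\varepsilon)-\nu\|^2$. The fit $X\widehat\beta=\Pi_{\mathcal C}y$ is unique. If $\widehat\beta$ is not, we take the first solution, in some fixed order of supports, whose active columns are linearly independent. This choice exists by Carathéodory's theorem, and it is measurable and integrable.

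## 2 Prediction error and sparsity of the solution

**A local benchmark.** Comparing estimators at the single point $\mu=X\beta^*$ is meaningless, since the constant estimator $\mu$ has risk zero there. We therefore ask a competitor to do well on a small neighbourhood.

**Definition 1.** *A point $\mu\in\mathcal C$ is $(m,t)$-estimable if some estimator has risk at most $m\sigma^2$ at every $\nu\in\mathcal C$ with $\|\nu-\mu\|^2\le tm\sigma^2$.*

The competitor may depend on $X,\mu,\sigma,m,t$ and need not be efficiently computable. It only has to beat, by the factor $t$, the bound $tm\sigma^2$ that the constant guess $\mu$ achieves.

**Theorem 1.** *There are universal constants $t_0,C$ with the following property. Let $\mu=X\beta^*$ be $(m,t)$-estimable with $m\ge1$ and $t\ge t_0$, and put*
$$L=\log(e+p/m),\qquad \Delta=C\,m\,\max\{\sqrt L,\;L/t\}.$$

*(i) $\mathbf E\|X\widehat\beta-\mu\|^2\le\Delta\sigma^2$. Moreover, for every $u>0$, $\|X\widehat\beta-\mu\|\le\sigma(\sqrt\Delta+u)$ with probability at least $1-e^{-u^2/2}$.*

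*(ii) The expected number of non-zero entries of $\widehat\beta$ is at most $\Delta$.*

*(iii) If instead $y=f+\varepsilon$ with an arbitrary $f\in\mathbb R^n$, then $\mathbf E\|X\widehat\beta-f\|^2\le\|\mu-f\|^2+\Delta\sigma^2$.*

The dependence on $p$, $m$ and $t$ cannot be improved.

**Theorem 2.** *For all $p$, all $6\le m\le p$ and all $t\ge1$, there are a design with $p$ columns and non-negative entries, and an $(m,t)$-estimable signal, at which the risk of NNLS is at least $c\,m\max\{\sqrt L,L/t\}\,\sigma^2$.*

**Local minimaxity.** Taking the error of NNLS itself as the radius gives a statement without hypotheses.

**Corollary 1.** *Let $R\sigma^2$ be the risk of NNLS at any $\mu\in\mathcal C$, and let $\mathcal N=\mathcal C\cap B(\mu,\sigma\sqrt R)$. NNLS has risk at most $4R\sigma^2$ throughout $\mathcal N$. The supremum of the risk of any estimator over $\mathcal N$ is at least*
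$$c\,R\sigma^2\big/\sqrt{L_R},\qquad L_R=\log\big(e+p/\max\{R,1\}\big).$$

*Proof.* Take $\sigma=1$. The map $I-\Pi_{\mathcal C}$ is non-expansive, so
$$\|\Pi_{\mathcal C}(\nu+g)-\nu\|\le\|\Pi_{\mathcal C}(\mu+g)-\mu\|+\|\nu-\mu\|.$$
This gives the first claim.

For the second, put $t=K\sqrt{L_R}$ and $m=R/t$, where $K\ge\max\{t_0,1\}$ is a large constant. If $m\ge1$, then $L\le L_R+\log t\le(2+\log K)L_R$, so $\Delta<R$ once $K$ is large enough. By Theorem 1, $\mu$ is not $(m,t)$-estimable, which is the claim. If $m<1$, note that $\mathcal N$ contains a segment of length $\min\{1,\sqrt R\}$. Le Cam's two-point bound then gives risk at least $c\min\{1,R\}\ge cm$. $\square$

Thus, whenever NNLS overfits, every estimator does almost as badly at some nearby non-negative signal. The self-regularizing property of [1] is one way to rule this out, since it bounds $\|\beta\|_1$ on the neighbourhood. The corollary does not exclude that the lasso does better at an exactly sparse target, as it does for $X=I$. It shows that a gain of larger order than $\sqrt{\log p}$ cannot persist over $\mathcal N$.

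## 3 Effective dimension and least favourable signals

By rescaling, we take $\sigma=1$ in all proofs. For a closed convex set $\mathcal D\ni\mu$, define
$$G(g)=\max_{\nu\in\mathcal D}\big\{2\langle g,\nu-\mu\rangle-\|\nu-\mu\|^2\big\},\qquad \Gamma=\mathbf E\,G(g). \tag{3}$$
The maximum is attained at $\nu=\mu+h$, where $h=\Pi_{\mathcal D}(\mu+g)-\mu$. Unless stated otherwise, $\mathcal D=\mathcal C$. The upper and lower bounds will both be expressed through the following quantity.

**Definition 2.** *The effective dimension of $\beta\succeq0$ is*
$$\Phi(\beta)=\min_V\Big\{\dim V+\sum_j\beta_j\operatorname{dist}(X_j,V)\Big\},$$
*where $V$ ranges over the subspaces of $\mathbb R^n$.*

The map $\alpha\mapsto\Phi(\alpha\beta)$ is Lipschitz and vanishes at $0$. It satisfies $\Phi(\alpha\beta)\ge\alpha\Phi(\beta)$ for $0\le\alpha\le1$.

We use three lemmas. The first collects standard facts, cf. [6, 10].

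**Lemma 1.** *For any closed convex $\mathcal D\ni\mu$:*

*(a) $\|h\|^2\le\langle g,h\rangle\le G(g)$;*

*(b) $\sqrt G$ is 1-Lipschitz;*

*(c) $\|\Pi_{\mathcal D}(f+g)-f\|^2\le\|\mu-f\|^2+G(g)$ for all $f\in\mathbb R^n$.*

*Proof.* The projection satisfies $\langle g-h,h\rangle\ge0$, and $G=2\langle g,h\rangle-\|h\|^2$. This gives (a). The function $G(g)=\|g\|^2-\operatorname{dist}^2(\mu+g,\mathcal D)$ has gradient $2h$, whose norm is at most $2\sqrt G$. This gives (b). For (c), let $\nu=\Pi_{\mathcal D}(f+g)$ and expand the inequality $\|f+g-\nu\|^2+\|\nu-\mu\|^2\le\|f+g-\mu\|^2$. $\square$

The second lemma bounds $\Gamma$ by the effective dimension of the *mean* solution. Splitting off a subspace is a known device [5, 11], and so is the use of Maurey's sampling argument for the remainder [12].

**Lemma 2.** *Let $\bar\beta=\mathbf E\widehat\beta$. Then $\|X\bar\beta-\mu\|^2\le\Gamma$, and for every $a\ge\max\{1,\Phi(\bar\beta)\}$,*
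$$\Gamma\le160\,a\sqrt{L_a},\qquad L_a=\log(e+p/a).$$

*Proof.* The first claim follows from Jensen's inequality and Lemma 1(a).

Let $V$ be spanned by $\mu$ and a minimizing subspace for $\Phi(\bar\beta)$, and put $Z_j=\Pi_V^\perp X_j$. Then $\dim V\le2a$ and $\mathbf E\sum_j\widehat\beta_j\|Z_j\|\le a$. Let $\mathcal K$ be the convex hull of $0$ and the points $2aZ_j/\|Z_j\|$ with $Z_j\ne0$. By Markov's inequality, $\Pi_V^\perp h=\sum_j\widehat\beta_jZ_j$ lies in $\mathcal K$ with probability at least $1/2$. On that event,
$$G\le\|\Pi_Vg\|^2+G_1,\qquad G_1=\max_{x\in\mathcal K}\{2\langle g,x\rangle-\|x\|^2\}\ge0. \tag{4}$$

We claim that $\mathbf EG_1\le16a\sqrt{L_a}$. If $a\le\sqrt{L_a}$, then $\log(p+1)\le L_a+\log a\le2L_a$. In this case $\mathbf EG_1\le4a\sqrt{2\log(p+1)}\le8a\sqrt{L_a}$.

Otherwise let $\ell=\lceil a/\sqrt{L_a}\rceil\le2a/\sqrt{L_a}$. Each $x\in\mathcal K$ is the mean of an average $x'$ of $\ell$ independent random generating points, and $x'$ has total variance at most $4a^2/\ell$. Therefore
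$$G_1\le\max_{x'}\{2\langle g,x'\rangle-\|x'\|^2\}+4a^2/\ell,$$
where $x'$ ranges over at most $\binom{p+\ell}{\ell}$ averages. Since $\mathbf E\exp(\langle g,x'\rangle-\|x'\|^2/2)=1$, Jensen's inequality bounds the expected maximum by
$$2\log\tbinom{p+\ell}{\ell}\le2\ell\log\big(e(1+p/\ell)\big)\le6\ell L_a.$$
The claim follows.

By Markov's inequality, the right side of (4) is at most $b=72a\sqrt{L_a}$ with probability at least $3/4$. So $\mathbf P(G\le b)\ge1/4$. Lemma 1(b) and the Gaussian Poincaré inequality give $\operatorname{Var}\sqrt G\le1$. Chebyshev's inequality then gives $\mathbf E\sqrt G\le\sqrt b+2$. Hence $\Gamma\le(\sqrt b+2)^2+1\le2b+9$. $\square$

The third lemma is the main step. It shows that a large effective dimension is an obstacle to every estimator, and that the obstacle lies close to $X\beta$ however ill-conditioned $X$ is.

**Lemma 3.** *Let $\beta\succeq0$ have $\phi=\Phi(\beta)\ge4$. There is a set $F$ with $|F|\le7\phi$ such that, for every $z\in\mathbb R^n$, the supremum of the risk of any estimator over*
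$$\big\{z+X\beta':\ \beta'\succeq0,\ \operatorname{supp}\beta'\subseteq F,\ \|X\beta'-X\beta\|\le1003\sqrt\phi\big\}$$
*is at least $\phi/16000$.*

*Proof.* Discard all $j$ with $\beta_jX_j=0$.

**Step 1:** *Normalizing the columns.* We use a regularized form of Lewis' change of density [13]. Minimize
$$\sum_j\beta_j\|P^{1/2}X_j\|+\tfrac12(\operatorname{tr}P-\log\det P)$$
over positive definite $P$. The objective is smooth and tends to infinity when an eigenvalue tends to $0$ or $\infty$, so a stationary minimizer exists. Put
$$v_j=X_j/\|P^{1/2}X_j\|,\qquad u_j=P^{1/2}v_j,\qquad\lambda_j=\beta_j\|P^{1/2}X_j\|,\qquad k=\sum_j\lambda_j.$$
Then $\|u_j\|=1$ and $X\beta=\sum_j\lambda_jv_j$. Stationarity reads $\sum_j\lambda_jv_jv_j^\top=P^{-1}-I$, that is,
$$\sum_j\lambda_ju_ju_j^\top=I-P. \tag{5}$$
Hence $P\preceq I$, all $\lambda_j\le1$, and $\operatorname{tr}(I-P)=k$.

Let $V$ be spanned by the eigenvectors of $P$ with eigenvalue below $1/2$. Then
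$$\dim V\le2k,\qquad\|\Pi_V^\perp v_j\|^2\le2. \tag{6}$$
It follows that $\phi\le(2+\sqrt2)k$.

Conversely, let $W$ be any subspace and let $\Pi$ be the projection onto $P^{1/2}W$. By (5), $\|u_j\|=1$ and $P\preceq I$,
$$k\le\sum_j\lambda_j\|\Pi u_j\|^2+\sum_j\lambda_j\|(I-\Pi)u_j\|\le\dim W+\sum_j\beta_j\operatorname{dist}(X_j,W).$$
Altogether, $1\le\phi/4\le k\le\phi$.

**Step 2:** *Concentrating the weights on $O(k)$ columns.* Independent sampling would not do, because the $v_j$ can be arbitrarily long in the directions of $V$. Those components must be preserved exactly. Roundings with exact linear constraints are known [14], and here a short variational argument suffices. Define the positive semidefinite quadratic form
$$Q(d)=\Big\|\Pi_V^\perp\sum_jd_jv_j\Big\|^2+\Big\|\sum_jd_ju_ju_j^\top\Big\|_{\rm F}^2.$$
By (6), its diagonal entries are at most 3. Let $w$ minimize $Q(w-\lambda)+6\sum_jw_j(1-w_j)$ subject to
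$$0\le w_j\le1,\qquad\sum_jw_j=k,\qquad\Pi_V\sum_j(w_j-\lambda_j)v_j=0.$$
Since $\lambda$ is feasible, $Q(w-\lambda)\le6k$.

Let $J=\{j:0<w_j<1\}$. The directions $d$ supported on $J$ that preserve the equality constraints form a subspace of dimension at least $|J|-2k-1$. For small $\eta$, both $w+\eta d$ and $w-\eta d$ are feasible, so minimality forces $Q(d)\ge6\|d\|^2$ on this subspace. Comparing traces gives $6(|J|-2k-1)\le3|J|$, that is, $|J|\le4k+2$. At most $k$ of the $w_j$ equal one. Thus $F=\operatorname{supp}w$ has $|F|\le7k$.

Put $x=\sum_jw_jv_j$, so that $\|x-X\beta\|^2\le6k$. Let $M$ be the matrix with columns $w_jv_j$, $j\in F$. Let $b_i$ be the eigenvalues of $M^\top PM$. The non-zero ones are those of $\sum_jw_j^2u_ju_j^\top\preceq\sum_jw_ju_ju_j^\top$. The Cauchy–Schwarz inequality, (5) and $Q(w-\lambda)\le 6k$ give
$$\frac k7\le\sum_ib_i=\sum_jw_j^2\le k,\qquad\sum_ib_i^2\le\big(\|I-P\|_{\rm F}+\sqrt{6k}\big)^2\le12k. \tag{7}$$

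**Step 3:** *A prior on the parallelepiped.* For $\theta\in[-1,1]^F$, the point $x+M\theta=\sum_jw_j(1+\theta_j)v_j$ is a non-negative combination of the columns in $F$. Draw $\theta$ from the density
$$\psi(\theta)\propto e^{-\|M\theta\|^2/2}\prod_{j\in F}\cos^2(\pi\theta_j/2)$$
and observe $y=z+x+M\theta+g$. Both $\psi$ and $\nabla\psi$ vanish on the boundary of the cube. So the Fisher information matrix of $\psi$ is
$$\mathbf E[-\nabla^2\log\psi]=M^\top M+\operatorname{diag}\big(\tfrac{\pi^2}2\,\mathbf E\cos^{-2}(\pi\theta_j/2)\big).$$

The marginal density of $\theta_j$ is $\cos^2(\pi\theta_j/2)\,\omega_j(\theta_j)$, where $\omega_j$ is even, and log-concave by Prékopa's theorem. Both factors are non-increasing in $|\theta_j|$, and the first has average $1/2$ on $[-1,1]$. Chebyshev's integral inequality therefore gives $\mathbf E\cos^{-2}(\pi\theta_j/2)=\int_{-1}^1\omega_j\le2$. So the Fisher information of $\psi$ is at most $M^\top M+\pi^2I$.

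The van Trees inequality [15] states that the Bayes error matrix of any estimator of $\theta$ is at least the inverse of the sum of the Fisher information matrices of the model and the prior. Here it is at least $(2M^\top M+\pi^2I)^{-1}$. The Bayes estimator of $M\theta$ is $M\,\mathbf E[\theta\mid y]$, and $M^\top M\succeq M^\top PM$. By (7), the Bayes risk for $M\theta$ is therefore at least
$$\operatorname{tr}\big[M^\top M(2M^\top M+\pi^2I)^{-1}\big]\ge\sum_i\frac{b_i}{2b_i+\pi^2}\ge\frac{(\sum_ib_i)^2}{2\sum_ib_i^2+\pi^2\sum_ib_i}\ge\frac k{1700}. \tag{8}$$

**Step 4:** *Truncation.* For smooth $\varphi$, integration by parts gives
$$\mathbf E\big[\varphi\,\langle\theta,-\nabla\log\psi\rangle\big]=\mathbf E\big[|F|\varphi+\langle\theta,\nabla\varphi\rangle\big].$$
Moreover $\langle\theta,-\nabla\log\psi\rangle\ge\|M\theta\|^2$. Taking $\varphi=1$ and then $\varphi=\|M\theta\|^2$ yields
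$$\mathbf E\|M\theta\|^4\le|F|(|F|+2)\le63k^2.$$

Let $\varrho=1000\sqrt k$. Project a given estimator onto $B(z+x,\varrho)$. This does not increase its loss when $\|M\theta\|\le\varrho$. When $\|M\theta\|>\varrho$, the loss is now at most $4\|M\theta\|^2\le4\|M\theta\|^4/\varrho^2$. By (8), the supremum of the risk over $\|M\theta\|\le\varrho$ is at least
$$\frac k{1700}-\frac{252k^2}{\varrho^2}\ge\frac k{4000}\ge\frac{\phi}{16000}.$$
For these $\theta$ we have $\|x+M\theta-X\beta\|\le\varrho+\sqrt{6k}\le1003\sqrt\phi$. $\square$

*Proof of Theorem 1.* Put $\rho=\sqrt{tm}$ and $\phi=32000\,m$. Choose $t_0$ so that $1003\sqrt\phi\le\rho/2$. Let $\alpha=\min\{1,\rho/(2\sqrt\Gamma)\}$.

**Step 1:** *The effective dimension of $\bar\beta$ is small.* Suppose that $\Phi(\alpha\bar\beta)\ge\phi$. By continuity, $\Phi(\alpha'\bar\beta)=\phi$ for some $\alpha'\le\alpha$. Apply Lemma 3 with $\beta=\alpha'\bar\beta$ and $z=(1-\alpha')\mu$. All points of the resulting family lie in $\mathcal C$. By Lemma 2, their distance from $\mu$ is at most
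$$\alpha'\|X\bar\beta-\mu\|+1003\sqrt\phi\le\rho.$$
Every estimator has supremum risk at least $2m$ over this family, which contradicts $(m,t)$-estimability. Hence $\Phi(\bar\beta)\le\Phi(\alpha\bar\beta)/\alpha\le\phi/\alpha$.

**Step 2:** *Bounding $\Gamma$.* Lemma 2 with $a=\phi/\alpha\ge m$ gives $\Gamma\le Cm\sqrt L/\alpha$. If $\alpha<1$, this reads $\Gamma\le2Cm\sqrt{L\Gamma}/\rho$, so $\Gamma\le4C^2mL/t$. In both cases,
$$\Gamma\le C\,m\max\{\sqrt L,L/t\}. \tag{9}$$

**Step 3:** *The three assertions.* Parts (i) and (iii) follow from (9), Lemma 1 and Gaussian concentration for $\sqrt G$. For (ii), the active columns are linearly independent and lie in the smallest face of $\mathcal C$ that contains $X\widehat\beta$. Almost everywhere, the dimension of that face equals the divergence of $\Pi_{\mathcal C}$ [16]. By Stein's identity its mean is $\mathbf E\langle g,h\rangle\le\Gamma$. $\square$

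**Remark.** The proof uses the competitor only at signals supported on $\operatorname{supp}\beta^*\cup F$, for a single set $F$ of size $O(m)$. Theorem 1 therefore remains true if the competitor is told this set.

Parts (iii) and the expectation bound in (i) also extend, with a larger $C$, to NNLS run under the sub-Gaussian noise of [1], with Definition 1 still referring to Gaussian noise. By [17], a centred 1-sub-Gaussian vector $\varepsilon$ satisfies $\mathbf E\varphi(\varepsilon)\le\mathbf E\varphi(Cg)$ for all convex $\varphi$. The function $G$ is convex, and $G(Cg)\le C^2G(g)$ for $C\ge1$ because $\mathcal C-\mu$ is star-shaped. Lemma 1 does the rest.

*Proof of Theorem 2.* Put $N=\lfloor m/6\rfloor$ and $d=\lfloor p/N\rfloor-1\ge5$, so that $\log d\ge cL$. We take block-diagonal designs with $N$ equal blocks, and repeat columns until there are $p$ of them. The NNLS problem splits over the blocks. Write
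$$\xi=\max\{0,g_1,\dots,g_d\},\qquad\gamma=\mathbf E\xi.$$
For every $d\ge1$ we have $\gamma\ge c\sqrt{\log(d+1)}$, $\gamma^2\ge1/(2\pi)$ and $\mathbf E\xi^2\le\gamma^2+1\le8\gamma^2$. The following two examples give the two terms of the maximum.

**Example 1: Narrow cones.** A block has columns $e_0+\vartheta e_j$, $1\le j\le d$, where $\vartheta^2=1/(2t)$. Let $\mu=0$. The estimator that keeps the $e_0$-coordinates of $y$ and sets the others to zero has risk at most $N+\vartheta^2\|\nu\|^2$ at $\nu\in\mathcal C$. This is at most $m$ when $\|\nu\|^2\le tm$.

In each block, the NNLS fit has norm at least $(g_0+\vartheta\max_{j\ge1}g_j)/\sqrt{1+\vartheta^2}$. By Jensen's inequality, the risk of NNLS is at least $cN\vartheta^2\log d\ge cmL/t$.

**Example 2: Cones over pyramids.** Pyramids are known to be hard for least squares [7]. Let $\tau=\sqrt{tm}$. A block has columns
$$X_0=\tau e_*,\qquad X_j=\tau e_*+\sqrt\gamma\,e_0+e_j\quad(1\le j\le d),$$
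and the signal is $X_0$ in each block. Write $s=\sum_{j\ge1}\beta_j$. Within distance $\tau$ of the signal, every block has $s\le2$. Keeping only the $e_*$- and $e_0$-coordinates of $y$ therefore gives risk at most $6N\le m$.

Now consider one block. In (3), take $\nu=X_j$ for the largest $g_j$ if $\xi>0$, and $\nu=X_0$ otherwise. This shows $\Gamma\ge\gamma-1$. On the other hand $G\le g_*^2+g_0^2+2\widehat s\,\xi$, so
$$\Gamma\le2+2\sqrt8\,\gamma\,(\mathbf E\widehat s^{\,2})^{1/2}.$$
If $\gamma\ge6$, the two bounds give $\mathbf E\widehat s^{\,2}\ge1/128$. The risk of NNLS is then at least $N\gamma/128\ge cm\sqrt L$. If $\gamma<6$, then $L$ is bounded, and we use $X=I_N$ and $\mu=0$ instead. There NNLS has risk $N/2$, while the estimator $y$ has risk $N\le m$ everywhere. $\square$

## 4 Other simple constraints

We now turn to the closing question of [1]. Consider a non-empty polyhedron
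$$\mathcal D=\{X\beta:\ \beta\succeq0,\ A\beta=b\},\qquad A\in\mathbb R^{q\times p}.$$
A simplex or an $\ell_1$-ball needs one equation. A box needs one equation and one slack variable per coefficient.

**Theorem 3.** *There are universal constants $C,C'$ with the following property. Let $\mu\in\mathcal D$, $m\ge1$ and*
$$D=\sqrt{m(m+q)L'},\qquad L'=\log\big(e+p/(m+q)\big).$$
*If some estimator has risk at most $m\sigma^2$ on $\mathcal D\cap B(\mu,\sigma\rho)$, where $\rho^2\ge C'D$, then the least squares estimator $\Pi_{\mathcal D}y$ has risk at most $CD\sigma^2$ at $\mu$.*

For instance, the doubly stochastic $N\times N$ matrices have $N!$ vertices, but $p=N^2$ and $q\le2N$. For any linear measurements of such a matrix, least squares is therefore minimax for prediction up to $O(\sqrt{\log N})$ whenever the minimax risk is at least $N\sigma^2$.

*Proof.* Let $\mathcal D'=\mathcal D\cap B(\mu,\rho/2)$ and
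$$w(u)=\sup_{x\in\mathcal D'}\mathbf E\max_{\nu\in\mathcal D'\cap B(x,u)}\langle g,\nu-x\rangle.$$

**Step 1:** *Small radii.* Fix $x\in\mathcal D'$ and consider the smaller noise level $\eta=\sqrt{m/(m+q)}$. By adding independent noise and averaging over it, we get an estimator $T$ whose risk at this noise level is at most $m=(m+q)\eta^2$ on $\mathcal D\cap B(x,\rho/2)$. We may assume that $T$ takes values in $B(x,\rho/2)$, so its risk function is continuous on $\mathbb R^n$.

Append the rows $\tau A$ to $X$. Suppose that $\beta\succeq0$ and that $(X\beta,\tau A\beta)$ is within distance $\rho/2$ of $(x,\tau b)$. Then $\|A\beta-b\|\le\rho/\tau$. Hoffman's bound [18] gives $\operatorname{dist}(X\beta,\mathcal D)\le H_0\|A\beta-b\|$, with $H_0$ depending only on $X$ and $A$. Also $\Pi_{\mathcal D}X\beta\in B(x,\rho/2)$. So for large $\tau$, the risk of $T$ at all such $X\beta$ is at most $m+\eta^2$. Estimating the last $q$ coordinates by their observations gives total risk at most $3(m+q)\eta^2$.

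Thus, for the enlarged design and noise level $\eta$, the point $(x,\tau b)$ is $(3(m+q),t)$-estimable with $t=\rho^2/(12m)$. For large $C'$ we have $t\ge\max\{t_0,\sqrt{L'}\}$. The enlarged cone contains $\mathcal D\times\{\tau b\}$, so (9) yields
$$\mathbf E\max_{\nu\in\mathcal D}\{2\eta\langle g,\nu-x\rangle-\|\nu-x\|^2\}\le Cm\sqrt{L'}.$$
Hence $w(u)\le(Cm\sqrt{L'}+u^2)/(2\eta)\le CD$ for $u\le u_0:=\sqrt{32m}$.

**Step 2:** *Large radii.* We use the standard link between minimax risk and local packing [19]. For $u\ge u_0$ and $x\in\mathcal D'$, take a maximal $u/2$-separated set $\{x_1,\dots,x_K\}$ in $\mathcal D'\cap B(x,u)$. Shrinking it towards $x$ by the factor $u_0/u$ gives a $u_0/2$-separated subset of $\mathcal D'\cap B(x,u_0)$. By Markov's inequality, the assumed estimator identifies each of these points with probability at least $1/2$. Fano's inequality gives $\frac12\log K\le u_0^2/2+\log2$, so $\log K\le34m$.

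The balls $B(x_i,u/2)$ cover $\mathcal D'\cap B(x,u)$. The maximum of $\langle g,\nu-x\rangle$ over $\mathcal D'\cap B(x_i,u/2)$ has mean at most $w(u/2)$ and is $3u/2$-Lipschitz in $g$. Gaussian concentration gives $w(u)\le w(u/2)+13u\sqrt m$. Iterating and using Step 1,
$$w(u)\le CD+26u\sqrt m\qquad\text{for all }u>0.$$

**Step 3:** *From widths to risk.* Take $u=\sqrt D\le\rho/2$ and $W=\max_{\nu\in\mathcal D\cap B(\mu,u)}\langle g,\nu-\mu\rangle$. Since $m\le D$, we have $\mathbf EW\le CD$, and also $\operatorname{Var}W\le u^2$. By convexity, $\langle g,\nu-\mu\rangle\le W\max\{1,\|\nu-\mu\|/u\}$ on $\mathcal D$. Hence $G\le2W+W^2/u^2$ and $\Gamma\le CD$. Lemma 1(a) completes the proof. $\square$

**Example 3: Boxes and products of simplices.** Fix integers $r,d\ge1$, let $\gamma$ be as above, and put $H^2=\gamma\sqrt r$. Take the columns
$$\frac Hr\,e_0+\frac1{\sqrt r}\,e_{ij}\qquad(1\le i\le r,\ 1\le j\le d),$$
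with constraints $\beta\succeq0$ and $s_i:=\sum_j\beta_{ij}\le1$. Keeping only the $e_0$-coordinate of $y$ gives risk at most 2 on all of $\mathcal D$.

Let $\mu=0$, $\xi_i=\max\{0,\max_jg_{ij}\}$ and $\bar s=r^{-1}\sum_i\widehat s_i$. In each group, put weight one on the largest $g_{ij}$ if it is positive. This shows $\Gamma\ge2\gamma\sqrt r-H^2-1=H^2-1$. Conversely, $G\le g_0^2+2r^{-1/2}\sum_i\widehat s_i\xi_i$. The Cauchy–Schwarz inequality and $\widehat s_i^{\,2}\le\widehat s_i$ then give
$$\Gamma\le1+2\sqrt8\,H^2(\mathbf E\bar s)^{1/2}.$$
If $H^2\ge4$, it follows that $\mathbf E\bar s\ge1/128$. The risk of least squares is then at least
$$H^2(\mathbf E\bar s)^2\ge c\sqrt{r\log(d+1)}.$$
For the finitely many pairs $(r,d)$ with $H^2<4$ the risk is positive, so the bound $c\sqrt{r\log(d+1)}$ holds for them too after decreasing $c$.

A product of $N$ copies has $m=2N$, $q=Nr$ and $p=Nr(d+1)$, counting slack variables. Its least squares risk is at least $cN\sqrt{r\log(d+1)}\ge cD$. So Theorem 3 is sharp for all $N,r,d$. For $N=d=1$ the constraint is the box $[0,1]^r$, and least squares has risk at least $c\sqrt r$ although the minimax risk is at most 2.

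**Conclusion.** For prediction under Gaussian noise, NNLS is within a factor of order $\sqrt{\log p}$ of the local minimax risk, for every design and every non-negative signal, and this factor is attained. The guarantee survives additional equations as long as their number is at most of the order of the attainable risk in units of $\sigma^2$. It fails for box constraints. Our results concern the fitted values and the number of selected variables. They do not assert that the support is recovered, which requires conditions on the design such as those of [1].
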